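\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{On the maximal domain of iterated strict dominance in compact metric games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dufwenberg and Stegeman (2002) asked for classes of games, beyond the compact and continuous ones, in which the iterated elimination of strictly dominated strategies is well behaved. We consider compact metric strategy spaces, dominance by pure strategies and transfinite elimination. Among the classes of payoff functions which contain the continuous functions and are closed under restriction to closed sets of strategies, there is a largest one that guarantees a unique nonempty maximal reduction. It is obtained by excluding one ordinal configuration, formed by two convergent sequences, which we call a ladder. We also identify the largest such class that guarantees uniqueness alone. For bounded payoffs which are Borel in own strategies, we prove a corresponding nonemptiness theorem for countably many rounds of dominance by mixed strategies.
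\end{abstract}

\begin{keyword}
Game theory \sep strict dominance \sep iterated elimination \sep discontinuous games \sep maximal reduction \sep maximal domain
\end{keyword}

\end{frontmatter}

\section{Introduction}

Since the work of Bernheim (1984) and Pearce (1984), iterated elimination has been the standard way of describing what common knowledge of rationality implies in a game. In a finite game, the iterated elimination of strictly dominated strategies (IESDS) leaves a nonempty set, which does not depend on the order of removal (Gilboa, Kalai and Zemel, 1990). Dufwenberg and Stegeman (2002) showed that both properties can fail in infinite games. They proved that compact and continuous games have a unique nonempty maximal reduction, and they left open the problem of finding general classes of other games in which the procedure is satisfactory.

Most of the later work concerns uniqueness. Chen, Long and Luo (2007) allowed transfinite elimination and domination by strategies already removed, and obtained a procedure which is always order independent. Apt (2007) and Luo, Qian and Qu (2020) gave sufficient conditions for the order independence of the usual procedure. Crescenzi (2026) characterized the games in which the two procedures agree, by a boundedness property of their maximal reductions. The common outcome may still be empty. Nonemptiness is known for games with a pure equilibrium, such as the supermodular games of Milgrom and Roberts (1990), and under assumptions which keep the surviving sets compact, such as open lower sections of the preferences (Patriche, 2013b).

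Patriche (2013a) proposed to attack the problem with the transfer continuities of Tian and Zhou (1995). These authors had found the condition which is necessary and sufficient for the conclusion of the Weierstrass theorem. Her proposal leads to the question of whether the Dufwenberg--Stegeman theorem also has a weakest continuity hypothesis.

In this paper we show that it does, for compact metric strategy spaces, dominance by pure strategies and transfinite elimination. Let $u(x,s)$ be the payoff of a player who uses $x$ against the profile $s$. A \emph{ladder} consists of sequences $x_k\to x$ and $s_m\to s$ such that $u(x,s)<u(x_0,s)$ and
\[
u(x,s_m)<u(x_0,s_m)<u(x_1,s_m)<\dots<u(x_m,s_m)\quad\text{for each }m\geq 0 .
\]
Our main result, Theorem 2, says that if no player's payoff has a ladder, then the game has a unique maximal reduction and this reduction is nonempty. Conversely, a payoff function with a ladder, restricted to suitable closed sets and matched with a suitable continuous opponent, gives a game which is emptied in at most $\omega$ rounds. Thus the ladder-free functions form the largest class which contains the continuous functions, is inherited by closed subgames and guarantees a unique nonempty maximal reduction. It is not evident that a largest class should exist, since two discontinuities which are harmless against continuous opponents might be harmful together.

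The difficult part is nonemptiness. The surviving sets need not be closed, so that compactness does not apply to them, and there need not be a pure equilibrium. We replace these sets by closed attracting sets, paired with filters on the opponents' profiles, and we study a maximal such system.

There are three further results. Uniqueness alone corresponds to transfer weak upper continuity on every closed set of own strategies (Theorem 1). For own-upper semicontinuous classes which are also closed under continuous substitutions in the opponents' variable, $\omega$ rounds always suffice exactly when preferences have open lower sections (Theorem 3). For bounded payoffs, Borel in own strategies, the absence of ladders of lotteries ensures that countably many rounds of mixed dominance never empty the game (Theorem 4).

Section 2 fixes the notation. Section 3 treats dominance by pure strategies and Section 4 treats dominance by mixed strategies. Section 5 contains concluding remarks.

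\section{Preliminaries}

\subsection{Games and reductions}

A \emph{game} is a triple $G=(I,(G_i)_{i\in I},(u_i)_{i\in I})$. The set $I$ of players is finite or countable and has at least two elements. Throughout the paper, each $G_i$ is a nonempty compact metrizable space. We write $G_{-i}=\prod_{j\neq i}G_j$ and regard $u_i$ as a real function on $G_i\times G_{-i}$. When a single payoff function is discussed, we write it as $u:X\times S\to\R$, where $X$ and $S$ are nonempty compact metrizable spaces, and $d$ denotes a compatible metric.

Given a nonempty $T\subseteq S$, we say that $y$ \emph{dominates $x$ on $T$} if $u(y,s)>u(x,s)$ for each $s\in T$. A strategy is \emph{undominated on $T$} if no element of $X$ dominates it on $T$. Nothing is dominated on the empty set.

A \emph{paring} of $G$ is a family $H=(H_i)_{i\in I}$ with $H_i\subseteq G_i$. Inclusions and intersections of parings are taken componentwise. A paring is \emph{empty} if some $H_i$ is empty, and we do not distinguish between empty parings.

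\begin{definition}
i) We write $H\to H'$ if $H'\subseteq H$ and each $x\in H_i\setminus H_i'$ is dominated on $H_{-i}$ by some $y\in H_i$.

ii) An \emph{elimination sequence} of length $\gamma$, where $\gamma$ is an ordinal, is a family of parings $(A^\alpha)_{\alpha\leq\gamma}$ such that $A^0=G$, $A^\alpha\to A^{\alpha+1}$ for $\alpha<\gamma$, and $A^\eta=\bigcap_{\alpha<\eta}A^\alpha$ for limit ordinals $\eta\leq\gamma$. Its last term is a \emph{reduction} of $G$. If $\gamma\leq\omega$, it is a \emph{$(\to^*)$-reduction}.

iii) A reduction $H$ is \emph{maximal} if $H\to H'$ implies $H'=H$.
\end{definition}

The $(\to^*)$-reductions are those of Dufwenberg and Stegeman (2002). Transfinite sequences were used by Lipman (1994), Apt (2007) and Chen, Long and Luo (2007). Every game has a maximal reduction, possibly empty, since strategies cannot be removed at every ordinal stage.

We will compare elimination sequences with the \emph{universal sequence} $(W^\alpha)$, the fast form of the procedure of Chen, Long and Luo. It is defined by $W^0=G$,
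\[
W_i^{\alpha+1}=\{x\in W_i^\alpha : x\text{ is undominated on }W_{-i}^\alpha\},
\]
and by taking intersections at limit ordinals. Let $W$ be its eventual value. For every elimination sequence $(A^\alpha)_{\alpha\leq\gamma}$ and every $\alpha\leq\gamma$,
\begin{equation}\label{eq:compare}
W^\alpha\subseteq A^\alpha\quad\text{if }W^\alpha\text{ is nonempty.}
\end{equation}
This follows by induction, because a strategy dominated on $A^\alpha_{-i}$ is dominated on each nonempty subset of $A^\alpha_{-i}$.

\subsection{Transfer continuity, domains and ladders}

\begin{definition}[Tian and Zhou, 1995]
A function $f:X\to\R$ is \emph{transfer upper continuous} if, whenever $f(x)<f(y)$, there are $y'\in X$ and a neighbourhood $N$ of $x$ such that $f(z)<f(y')$ for all $z\in N$. It is \emph{transfer weakly upper continuous} if the same holds with $f(z)\leq f(y')$.
\end{definition}

Tian and Zhou proved that a function on a nonempty compact space attains its maximum if and only if it is transfer weakly upper continuous. Neither transfer property passes to closed subsets. We say that $f$ has one of them \emph{hereditarily} if its restriction to each nonempty closed set has it. Upper semicontinuous functions have both properties hereditarily.

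The next definition makes precise what we mean by a weakening of continuity.

\begin{definition}
A \emph{domain} is a class $\U$ of functions $u:X\times S\to\R$, with $X$ and $S$ varying over the nonempty compact metrizable spaces, such that

i) each continuous function belongs to $\U$;

ii) if $u\in\U$ and $A\subseteq X$, $B\subseteq S$ are nonempty and closed, then $u|_{A\times B}\in\U$.

A \emph{$\U$-game} is a game such that $u_i\in\U$ for each $i\in I$.
\end{definition}

A domain restricts each payoff function separately, and it treats the opponents' profile as a single variable. The continuous functions form a domain. So do the \emph{own-upper semicontinuous} functions, those for which each $u(\cdot,s)$ is upper semicontinuous.

\begin{definition}
A \emph{ladder} for $u:X\times S\to\R$ is a pair of convergent sequences $x_k\to x$ in $X$ and $s_m\to s$ in $S$, indexed by $k,m\geq0$, such that
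\begin{align}
&u(x,s_m)<u(x_0,s_m)<u(x_1,s_m)<\dots<u(x_m,s_m)\quad\text{for each }m\geq0,\tag{L1}\\
&u(x,s)<u(x_0,s).\tag{L2}
\end{align}
The ladder is \emph{static} if $s_m=s$ for all $m$. The function $u$ is \emph{ladder-free} if it has no ladder.
\end{definition}

By (L1), the points $x,x_0,x_1,\dots$ of a ladder are distinct. The definition depends only on how the player ranks her own strategies against each profile.

\subsection{Filters}

A \emph{filter} on $S$ is a nonempty family $\F$ of nonempty subsets of $S$ which is closed under supersets and finite intersections. Its \emph{cluster points} are the elements of the closed set $\bigcap_{B\in\F}\cl B$. For a nonempty set $C$ of cluster points of $\F$, we let $\F[C]$ be the family of those $A\subseteq S$ with the following property: for each $s\in C$, there are an open $U\ni s$ and a set $B\in\F$ such that $U\cap B\subseteq A$.

\begin{lemma}\label{lem:filter}
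$\F[C]$ is a filter containing $\F$, each point of $\cl C$ is a cluster point of $\F[C]$, and $(\F[C])[C]=\F[C]$.
\end{lemma}

\begin{proof}
The family $\F[C]$ contains $\F$ and is closed under supersets and finite intersections. Let $A\in\F[C]$ and $s\in C$, and take $U$ and $B$ as in the definition. Since $s\in\cl B$ and $U$ is open, $s\in\cl(U\cap B)\subseteq\cl A$. Thus $A\neq\emptyset$ and $\cl C\subseteq\cl A$.

Finally, let $A\in(\F[C])[C]$ and $s\in C$. Then $U\cap B'\subseteq A$ for some open $U\ni s$ and $B'\in\F[C]$, and $U'\cap B\subseteq B'$ for some open $U'\ni s$ and $B\in\F$. Hence $U\cap U'\cap B\subseteq A$, which shows that $A\in\F[C]$.
\end{proof}

\section{Exact forms of the Dufwenberg--Stegeman Theorem}

\subsection{Uniqueness of maximal reductions}

We begin with static ladders. The role of limits of improving sequences in maximization on all compact subsets is known from Smith (1974) and from the work of Kukushkin (2008) on $\omega$-transitive relations. The next two lemmas apply their idea to dominance.

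\begin{lemma}\label{lem:static}
The function $u$ has no static ladder if and only if $u(\cdot,s)$ is hereditarily transfer weakly upper continuous for each $s\in S$.
\end{lemma}

\begin{proof}
By the theorem of Tian and Zhou, the second condition says that each $u(\cdot,s)$ attains its maximum on each nonempty closed set. If there is a static ladder, $u(\cdot,s)$ has no maximum on the closed set $\{x,x_0,x_1,\dots\}$.

Conversely, suppose that $u(\cdot,s)$ has no maximum on a nonempty closed set $A$. Choose $x_k\in A$ with payoffs strictly increasing to the supremum over $A$. We may assume that $x_k\to x\in A$. Since $u(x,s)$ is below the supremum, we obtain a static ladder by dropping finitely many terms.
\end{proof}

The following lemma extends the lemma of Dufwenberg and Stegeman on undominated dominators.

\begin{lemma}\label{lem:DS}
Suppose that $u_i$ has no static ladder. If $x\in G_i$ is dominated on $T\subseteq G_{-i}$, then it is dominated on $T$ by a strategy $z$ which is undominated on $T$. If $T=H_{-i}$, where $H$ is a nonempty reduction of $G$ or a nonempty term of the universal sequence, then $z\in H_i$.
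\end{lemma}

\begin{proof}
Dominance on $T$ is a strict partial order on $G_i$. By Zorn's lemma, it is enough to show that each nonempty chain without a greatest element has an upper bound. For fixed $t\in T$, the function $u_i(\cdot,t)$ embeds the chain in $\R$ and preserves its order. The chain therefore has a strictly increasing cofinal sequence $(x_k)$, and we may assume that $x_k\to\bar x$. If $u_i(\bar x,s)<u_i(x_k,s)$ for some $s\in T$ and some $k$, the tail beginning with $x_k$ gives a static ladder. Hence $u_i(\bar x,s)\geq u_i(x_{k+1},s)>u_i(x_k,s)$ for all $k$ and all $s\in T$, and $\bar x$ is an upper bound.

For the last assertion, a strategy removed before $H$ is reached is dominated on a superset of $H_{-i}$, and hence on $H_{-i}$.
\end{proof}

\begin{theorem}\label{thm:unique}
a) If no payoff function of $G$ has a static ladder, then $W$ is the unique maximal reduction of $G$.

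b) Let $\U$ be a domain. Every $\U$-game has a unique maximal reduction if and only if $u(\cdot,s)$ is hereditarily transfer weakly upper continuous for each $u\in\U$ and each $s$.
\end{theorem}

\begin{proof}
a) Let $H$ be a maximal reduction. If $H$ is empty, then $W$ is empty by \eqref{eq:compare}. Suppose that $H$ is nonempty. By Lemma \ref{lem:DS} and maximality, each $x\in H_i$ is undominated on $H_{-i}$, and hence on every superset of $H_{-i}$. Induction gives $H\subseteq W^\alpha$ for all $\alpha$. Thus $H\subseteq W$, and \eqref{eq:compare} gives the reverse inclusion.

b) Sufficiency follows from a) and Lemma \ref{lem:static}. For necessity, suppose that $u\in\U$ has a static ladder. Give player 1 the strategy set $\{x,x_0,x_1,\dots\}$ and the payoff $u$. Give player 2 the single strategy $s$ and the payoff $0$. This is a $\U$-game in which every strategy of player 1 is dominated. Both $(\{x_0\},\{s\})$ and $(\{x_1\},\{s\})$ are reached in one step and are maximal.
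\end{proof}

The unique maximal reduction can be empty even if the payoffs are jointly upper semicontinuous.

\begin{example}\label{ex:empty}
Let $G_1=G_2=\{0,1,2,\dots\}\cup\{\infty\}$, the one-point compactification of the nonnegative integers. Each player receives $u(k,m)$ for playing $k$ against $m$, where
\[
u(k,m)=\begin{cases}
1-\frac1{k+2}&\text{if }m<\infty\text{ and }k\leq m+1,\\
0&\text{if }m<\infty\text{ and }k>m+1,\\
2&\text{if }m=\infty\text{ and }k=0,\\
1&\text{if }m=\infty\text{ and }k\neq0 .
\end{cases}
\]
Every point is a local maximum of $u$, so $u$ is upper semicontinuous. The strategy $0$ dominates $\infty$, which we remove for both players. When both are left with $\{n,n+1,\dots\}$, the strategy $n+1$ dominates $n$. The game is emptied in $\omega$ steps, and by Theorem \ref{thm:unique} it has no other maximal reduction. The sequences $x_k=k$ and $s_m=m$ form a ladder.
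\end{example}

This game is compact and own-transfer upper continuous. Its upper contour sets are closed, so it has the properties $K$ and $\mathcal M$ of Patriche (2013a). The nonemptiness assertions in Theorems 3\,b) and 4\,b) of that paper therefore do not hold as stated. We do not use them.

\subsection{Attracting sets}

We fix a function $u:X\times S\to\R$ and a filter $\F$ on $S$. We write $y\succ_\F x$ if $\{s:u(y,s)>u(x,s)\}\in\F$. This relation is irreflexive and transitive. We write $y\succeq_\F x$ if $y\succ_\F x$ or $y=x$.

\begin{definition}
i) A set $K\subseteq X$ is \emph{$\F$-attracting} if, for each $x\in X$ and each open $O\supseteq K$, there exists $y\in O$ with $y\succeq_\F x$.

ii) A strategy $x$ is \emph{$\F$-refuted} by $y$ if $y\succ_\F x$ and $y$ dominates $x$ on some nonempty set $C$ of cluster points of $\F$ such that $\F[C]=\F$.
\end{definition}

An attracting set is nonempty, since otherwise we could take $O=\emptyset$. It remains attracting if the set or the filter is enlarged.

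\begin{lemma}\label{lem:bound}
Let $u$ be ladder-free. Suppose that $z_{k+1}\succ_\F z_k$ for each $k\geq0$, that $z_k\to x$, and that $x$ is $\F$-refuted by $y$. Then $y\succ_\F z_0$.
\end{lemma}

\begin{proof}
Let $C$ be as in the definition of refutation, and let $A=\{t\in S:u(y,t)\geq u(z_1,t)\}$. Since $z_1\succ_\F z_0$, it is enough to prove that $A\in\F$.

Suppose that $A\notin\F=\F[C]$. Then there exists $s\in C$ such that $U\cap B\not\subseteq A$ for every open $U\ni s$ and every $B\in\F$. For each $m\geq0$, the set
\[
B_m=\{t: u(x,t)<u(y,t)\text{ and }u(z_k,t)<u(z_{k+1},t)\text{ for }1\leq k\leq m\}
\]
belongs to $\F$. We can therefore choose $s_m\in B_m\setminus A$ with $d(s_m,s)<2^{-m}$. Then
\[
u(x,s_m)<u(y,s_m)<u(z_1,s_m)<\dots<u(z_{m+1},s_m).
\]
Moreover, $u(x,s)<u(y,s)$, because $s\in C$. The sequences $(y,z_1,z_2,\dots)$ and $(s_m)$ form a ladder, a contradiction.
\end{proof}

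The next lemma takes the place of the compactness of the surviving sets.

\begin{lemma}\label{lem:key}
Let $u$ be ladder-free and let $K$ be closed and $\F$-attracting. Then the set $L$ of the points of $K$ which are not $\F$-refuted is also $\F$-attracting. In particular, $L\neq\emptyset$.
\end{lemma}

\begin{proof}
Otherwise there are $a\in X$ and an open $O\supseteq L$ which does not meet $P=\{z:z\succeq_\F a\}$. Then $O$ does not meet $\cl P$, so every point of $K\cap\cl P$ is refuted.

We first show that, for each $z\in P$ and each $\varepsilon>0$,
\begin{equation}\label{eq:step}
\text{there exists }z'\succ_\F z\text{ with }d(z',K)<\varepsilon .
\end{equation}
Some $w$ satisfies $w\succ_\F z$. Indeed, if $z\in K$, then $z$ is refuted, and if $z\notin K$, we apply the attraction property to the open set $X\setminus\{z\}$. Applying that property to $w$ and the open $\varepsilon$-neighbourhood of $K$ gives \eqref{eq:step}.

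We now construct $z_\xi\in P$ for every ordinal $\xi$, so that $z_\zeta\succ_\F z_\xi$ whenever $\zeta>\xi$. Let $z_0=a$. A successor ordinal can be written uniquely as $\eta+n$, where $\eta$ is zero or a limit and $1\leq n<\omega$. At such an ordinal, we use \eqref{eq:step} to choose $z_{\eta+n}\succ_\F z_{\eta+n-1}$ with $d(z_{\eta+n},K)<1/n$.

Let $\eta$ be a limit ordinal. For $\xi<\eta$, put
\[
Q_\xi=K\cap\cl\{z_\zeta:\xi\leq\zeta<\eta\}.
\]
These sets are compact and decreasing. They are nonempty, since $d(z_{\xi+n},K)\to0$ as $n\to\infty$. Choose $x$ in their intersection. As $x\in K\cap\cl P$, it is refuted by some $y$. For each $\xi<\eta$, we can choose ordinals $\xi=\xi_0<\xi_1<\dots<\eta$ with $z_{\xi_k}\to x$; they need not be cofinal in $\eta$. Lemma \ref{lem:bound} gives $y\succ_\F z_\xi$. Since $y$ does not depend on $\xi$, we may put $z_\eta=y$.

The points $z_\xi$ are distinct. We have obtained an injection of all the ordinals into the set $X$, which is impossible.
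\end{proof}

\subsection{Existence and uniqueness of nonempty maximal reductions}

We can now prove the main result.

\begin{theorem}\label{thm:main}
a) If all the payoff functions of $G$ are ladder-free, then $G$ has a unique maximal reduction. This reduction is nonempty and has the same pure Nash equilibria as $G$.

b) If $u:X\times S\to\R$ has a ladder, then there are nonempty closed sets $A\subseteq X$, $B\subseteq S$ and a continuous function $v:B\times A\to\R$ such that the two-player game with payoffs $u|_{A\times B}$ and $v$ has an empty $(\to^*)$-reduction.
\end{theorem}

\begin{proof}
a) By Theorem \ref{thm:unique}, the unique maximal reduction is $W$. Suppose that it is empty, and let $\lambda$ be the least ordinal such that $W^\lambda$ is empty.

Let us call \emph{frame} a family $(K_i,\F_i)_{i\in I}$, where $K_i\subseteq G_i$ is nonempty and closed and $\F_i$ is a filter on $G_{-i}$, such that for each $i\in I$:
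\begin{itemize}
\item[(F1)] $W^\alpha_{-i}\in\F_i$ for each $\alpha<\lambda$;
\item[(F2)] each point of $K_{-i}=\prod_{j\neq i}K_j$ is a cluster point of $\F_i$;
\item[(F3)] $K_i$ is $\F_i$-attracting for the function $u_i$.
\end{itemize}
A frame $(K_i',\F_i')_{i\in I}$ \emph{refines} $(K_i,\F_i)_{i\in I}$ if $K_i'\subseteq K_i$ and $\F_i'\supseteq\F_i$ for all $i$.

\emph{Step 1. A frame exists.} Let $K_i=\bigcap_{\alpha<\lambda}\cl W_i^\alpha$, which is nonempty by compactness. Let $\F_i$ be generated by the decreasing nonempty sets $W_{-i}^\alpha$, $\alpha<\lambda$. Then (F1) holds. So does (F2), since the closure of a product is the product of the closures.

For (F3), let $x\in G_i$ and let $O\supseteq K_i$ be open. By compactness, $O\supseteq W_i^\alpha$ for some $\alpha<\lambda$. If $x\in W_i^\alpha$, we take $y=x$. Otherwise $x$ is dominated on $W^\alpha_{-i}$, and Lemma \ref{lem:DS} gives a dominating strategy $y\in W_i^\alpha$. In both cases, $y\in O$ and $y\succeq_{\F_i}x$.

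\emph{Step 2. Some frame has no proper refinement.} Given a nonempty chain of frames, take for each $i$ the intersection of the closed sets and the union of the filters. The intersection is nonempty, the union is a filter, and (F1) and (F2) are preserved. An open set which contains the intersection contains one of the closed sets, so (F3) is preserved too. By Zorn's lemma, there is a frame with no proper refinement. From now on, $(K_i,\F_i)_{i\in I}$ denotes this frame.

\emph{Step 3. Localization of the filters.} Let $\theta$ be the least ordinal such that $K_j\cap W_j^\theta=\emptyset$ for some $j$. Then $0<\theta\leq\lambda$. Fix $\beta<\theta$. For each $i$, choose a countable dense subset $C_i^\beta$ of the nonempty set $K_{-i}\cap W_{-i}^\beta$. By (F2), we may define
\[
K_i'=\cl(K_i\cap W_i^\beta),\qquad \F_i'=\F_i[C_i^\beta].
\]
We have $W_{-i}^\beta\in\F_i'$ and $C_i^\beta\subseteq W_{-i}^\beta$. By Lemma \ref{lem:filter}, $C_i^\beta$ consists of cluster points of $\F_i'$, and $\F_i'[C_i^\beta]=\F_i'$. Consequently,
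\begin{equation}\label{eq:refuted}
\text{each strategy dominated on }W^\beta_{-i}\text{ is }\F_i[C_i^\beta]\text{-refuted.}
\end{equation}

We claim that $(K_i',\F_i')_{i\in I}$ is a frame. Condition (F1) holds because $\F_i'\supseteq\F_i$. Condition (F2) follows from Lemma \ref{lem:filter}, since $K'_{-i}=\cl C_i^\beta$. For (F3), note that $K_i$ is $\F_i'$-attracting. By Lemma \ref{lem:key}, so is the set of its points which are not $\F_i'$-refuted. Every strategy outside $W_i^\beta$ is dominated on $W_{-i}^\beta$, so \eqref{eq:refuted} shows that this set is contained in $K_i\cap W_i^\beta\subseteq K_i'$. This proves the claim.

The new frame refines the old one and is therefore equal to it. In particular,
\begin{equation}\label{eq:fixed}
\F_i[C_i^\beta]=\F_i\quad\text{for all }i\in I\text{ and all }\beta<\theta .
\end{equation}

\emph{Step 4. The contradiction.} Choose $j$ with $K_j\cap W_j^\theta=\emptyset$. Each $x\in K_j$ is dominated on $W_{-j}^\beta$ for some $\beta<\theta$. By \eqref{eq:refuted} and \eqref{eq:fixed}, each point of $K_j$ is $\F_j$-refuted. Since $K_j$ is closed and $\F_j$-attracting, this contradicts Lemma \ref{lem:key}. Hence $W$ is nonempty.

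The assertion about equilibria is obtained as in Dufwenberg and Stegeman (2002). An equilibrium of $G$ belongs to every $W^\alpha$, by induction, and is an equilibrium of $W$. Conversely, let $z$ be an equilibrium of $W$. By Lemma \ref{lem:static}, player $i$ has a best reply to $z_{-i}$ in $G_i$. This reply is undominated on every $W^\alpha_{-i}$, so it belongs to $W_i$. Thus $z_i$ is also a best reply in $G_i$.

b) Take a ladder $x_k\to x$, $s_m\to s$, and let $A=\{x,x_0,x_1,\dots\}$. If $s_m=s$ for infinitely many $m$, let $B=\{s\}$ and $v=0$. Every element of $A$ is then dominated by another one, and all of them can be removed in one step.

Otherwise, since a subsequence of $(s_m)$ still satisfies (L1), we may assume that the $s_m$ are distinct and different from $s$. Let $B=\{s,s_0,s_1,\dots\}$ and put
\[
v(s_m,x_k)=2^{-k}(1-2^{-m-1})\quad\text{if }m\leq k+1,
\]
with $v=0$ at all the other points of $B\times A$. For each $\varepsilon>0$, the set $\{v\geq\varepsilon\}$ consists of finitely many isolated points. Hence $v$ is continuous.

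First we remove $x$, which is dominated by $x_0$ on $B$, by (L1) and (L2). Next we remove $s$, which is dominated by $s_0$ on $\{x_k:k\geq0\}$. Suppose that the remaining sets are $\{x_k:k\geq n\}$ and $\{s_m:m\geq n\}$. By the definition of $v$, $s_{n+1}$ dominates $s_n$, which we remove. By (L1), $x_{n+1}$ then dominates $x_n$, which we also remove. After $\omega$ steps nothing is left.
\end{proof}

The next proposition shows that the absence of ladders can be checked directly, and that it allows jumps in both variables.

\begin{proposition}\label{prop:examples}
The function $u:X\times S\to\R$ is ladder-free in each of the following cases.

i) Each $u(\cdot,s)$ is hereditarily transfer upper continuous, and the set $\{s:u(y,s)>u(x,s)\}$ is open for all $x,y\in X$. This holds if $u$ is upper semicontinuous in $x$ and continuous in $s$.

ii) $u=f$ on a closed set $\Gamma\subseteq X\times S$ and $u=c$ outside $\Gamma$, where $f$ is continuous on $\Gamma$ and $c$ is a constant with $c\leq f$.

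iii) $X\subseteq\R$, and $u(x,s)$ equals $g(x)$ if $x\geq\varphi(s)$ and $h(x)$ otherwise, where $g,h,\varphi$ are continuous and $g\geq h$.
\end{proposition}

\begin{proof}
Suppose that $x_k\to x$, $s_m\to s$ is a ladder.

i) The openness assumption, (L1) and (L2) give
\[
u(x,s)<u(x_0,s)\leq u(x_1,s)\leq\cdots.
\]
Transfer upper continuity on $A=\{x,x_0,x_1,\dots\}$ gives $y\in A$ with $u(x_k,s)<u(y,s)$ for all large $k$. These two statements are incompatible.

ii) For $m\geq k$, we have $u(x_k,s_m)>u(x,s_m)\geq c$, so $(x_k,s_m)\in\Gamma$. Hence $(x_k,s)\in\Gamma$ for all $k$, and $(x,s)\in\Gamma$. In the inequality $f(x_k,s_m)\geq f(x_0,s_m)$, let $m\to\infty$ and then $k\to\infty$. We obtain $u(x,s)\geq u(x_0,s)$, contrary to (L2).

iii) Let $t=\varphi(s)$. If $z\neq t$, then $u(z,s_m)=u(z,s)$ for all large $m$. Choose $p\geq1$ such that $x_k\neq t$ for $k\geq p$. By (L1), $u(x_k,s)$ is strictly increasing for $k\geq p$. Since $u(\cdot,s)$ is upper semicontinuous, $u(x,s)>u(x_p,s)$. If $x\neq t$, this contradicts (L1) for large $m$. If $x=t$, then $x_0\neq t$, and (L1) gives $u(x_0,s)<u(x_p,s)<u(x,s)$, contrary to (L2).
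\end{proof}

Case ii) includes the Nash demand game, in which $u(x,s)=x$ if $x+s\leq1$ and $u(x,s)=0$ otherwise, for $x,s\in[0,1]$. It allows arbitrary closed joint constraints, without convexity. Case iii) includes contribution games for a threshold public good. In Theorem \ref{thm:main}, different players may have payoffs of different types.

\begin{corollary}\label{cor:domain}
The ladder-free functions form a domain. For any domain $\U$, the following are equivalent:

i) every $\U$-game has a unique maximal reduction, and it is nonempty;

ii) no two-player $\U$-game has an empty $(\to^*)$-reduction;

iii) every function in $\U$ is ladder-free.
\end{corollary}

\begin{proof}
Continuous functions are ladder-free by Proposition \ref{prop:examples}, and a ladder for a restriction of $u$ is a ladder for $u$. An empty reduction is maximal, so i) implies ii). By Theorem \ref{thm:main}\,b), ii) implies iii). By Theorem \ref{thm:main}\,a), iii) implies i).
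\end{proof}

In particular, if IESDS never empties a game of a given domain, then it is automatically order independent on that domain.

\subsection{The length of the elimination}

We next determine, for own-upper semicontinuous payoffs, when transfinite sequences can be avoided. We say that $u$ has \emph{open lower sections} if the set $\{(x,s):u(x,s)<u(y,s)\}$ is open for each $y\in X$. A domain is \emph{closed under substitutions} if, together with $u:X\times S\to\R$, it contains $(x,t)\mapsto u(x,\psi(t))$ for each continuous map $\psi$ from a nonempty compact metrizable space to $S$.

The sufficiency part below follows the argument of Dufwenberg and Stegeman; compare also Theorem 14 of Patriche (2013b). Our contribution is the converse.

\begin{theorem}\label{thm:omega}
Let $\U$ be a domain of own-upper semicontinuous functions which is closed under substitutions. Every $\U$-game has a maximal $(\to^*)$-reduction if and only if every $u\in\U$ has open lower sections. In that case, the reduction is unique, nonempty and compact.
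\end{theorem}

\begin{proof}
Suppose that the lower sections are open. By the tube lemma, the set of strategies dominated on a compact set is open. Also, a best reply to a point of $W^t_{-i}$ exists and belongs to $W_i^{t+1}$. By induction, $W^t$ is nonempty and compact for each $t<\omega$, and therefore so is $W^\omega$. If $y$ dominates $x$ on $W^\omega_{-i}$, the open set $\{s:u_i(y,s)>u_i(x,s)\}$ contains some $W^t_{-i}$, so $x\notin W_i^\omega$. Thus $W=W^\omega$. It is a $(\to^*)$-reduction by Lemma \ref{lem:DS}, and the unique maximal reduction by Theorem \ref{thm:unique}.

Conversely, suppose that some $u\in\U$ does not have open lower sections. There are $y$, $x_n\to x$ and $s_n\to s$ such that $u(x,s)<u(y,s)$ and $u(x_n,s_n)\geq u(y,s_n)$ for all $n\geq0$. By upper semicontinuity, we may assume that $u(x_n,s)<u(y,s)$ for all $n$. Let $Z=\{0\}\cup\{2^{-n}:n\geq0\}$, and define $\psi:Z\to S$ by $\psi(0)=s$ and $\psi(2^{-n})=s_n$. Consider the four-player game with
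\[
G_1=\{y,x,x_0,x_1,\dots\},\qquad G_2=G_3=Z,\qquad G_4=\{0,1\},
\]
whose payoffs at the profile $(z_1,z_2,z_3,z_4)$ are
\[
u(z_1,\psi(z_2)),\qquad -|z_2-z_3/2|,\qquad -|z_3-z_2/2|,\qquad z_4\mathbf 1_{\{z_1=y\}}.
\]
The last function is continuous, since $y$ is isolated in $G_1$. Hence this is a $\U$-game. The equilibrium $(y,0,0,1)$ belongs to every $W^\alpha$.

By induction, $W_2^t=W_3^t=Z\cap[0,2^{-t}]$ for $t<\omega$. Against $z_2=2^{-t}$, player 1 has a best reply different from $y$, because $u(x_t,s_t)\geq u(y,s_t)$. This reply belongs to $W_1^t$, so the strategy $0$ of player 4 is undominated on $W_{-4}^t$. It follows that $0\in W_4^\omega$. On the other hand, $W_2^\omega=\{0\}$, so $W_1^{\omega+1}=\{y\}$ and $0\notin W_4^{\omega+2}$. By \eqref{eq:compare}, each $(\to^*)$-reduction contains $W^\omega$. It is therefore different from $W$, which is the only maximal reduction.
\end{proof}

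The own-upper semicontinuous ladder-free functions form a domain closed under substitutions. It contains the Nash demand payoff, which does not have open lower sections, as one sees at $y=s=1/2$ and $x=1/4$. Thus transfinite sequences cannot be dispensed with in Theorem \ref{thm:main}\,a).

\section{Dominance by mixed strategies}

In this section, payoff functions are bounded and Borel measurable in the player's own strategy. Let $\Delta(X)$ be the set of Borel probability measures on $X$. With the weak topology, it is compact and metrizable. For a closed $K\subseteq X$, we identify $\Delta(K)$ with the closed set of measures whose support lies in $K$. We define $\hat u:\Delta(X)\times S\to\R$ by
\[
\hat u(\mu,s)=\int u(x,s)\,d\mu(x).
\]
For a nonempty $T\subseteq S$, let $D(T)$ be the set of those $x\in X$ for which some $\nu\in\Delta(X)$ satisfies $\hat u(\nu,s)>u(x,s)$ for all $s\in T$. For player $i$ we write $D_i(T)$, and we put $D_i(\emptyset)=\emptyset$.

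\begin{definition}
A \emph{mixed elimination sequence} is defined as in Definition 1, except that a step from $H$ to $H'\subseteq H$ is allowed whenever $H_i\setminus H_i'\subseteq D_i(H_{-i})$ for all $i$.
\end{definition}

The dominating measure may use strategies already removed. A nonemptiness result for these sequences therefore also covers the variant in which it may not.

\subsection{Two lemmas on mixed dominance}

\begin{lemma}\label{lem:usc}
If $\hat u$ is ladder-free, then $u$ and $\hat u$ are own-upper semicontinuous.
\end{lemma}

\begin{proof}
Suppose that $x_k\to x$ and $u(x_k,s)\geq u(x,s)+\varepsilon$ for all $k$, where $\varepsilon>0$. Some mixture $\mu_k$ of the Dirac measures $\delta_x$ and $\delta_{x_k}$ satisfies $\hat u(\mu_k,s)=u(x,s)+\varepsilon(1-2^{-k-1})$. Since $\mu_k\to\delta_x$, this gives a static ladder for $\hat u$. Hence $u(\cdot,s)$ is upper semicontinuous. By the portmanteau theorem, the integral of a bounded upper semicontinuous function is upper semicontinuous in the measure.
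\end{proof}

We do not assume that $D(T)$ is measurable, and we write $\mu^*$ for outer measure.

\begin{lemma}\label{lem:improve}
Let $u$ be own-upper semicontinuous and let $\mu^*(D(T))>0$. For each nonempty countable $C\subseteq T$, there exists $\nu\in\Delta(X)$ such that $\hat u(\nu,t)\geq\hat u(\mu,t)$ for all $t\in T$, with strict inequality for all $t\in C$.
\end{lemma}

\begin{proof}
It is enough to treat $C=\{s\}$, since we can then take a countable convex combination with positive weights. For each $x\in D(T)$, choose a measure $\nu_x$ which dominates $x$ on $T$. By countable subadditivity, there is $r>0$ such that the set
\[
D'=\{x\in D(T):\hat u(\nu_x,s)\geq u(x,s)+r\}
\]
has outer measure $q>0$.

Fix $\varepsilon>0$ and a finite set $T_0\subseteq T$ containing $s$. Partition $X$ into finitely many Borel sets, on each of which all the functions $u(\cdot,t)$, $t\in T_0$, vary by at most $\varepsilon$. In each cell $E$ which meets $D'$, choose $x\in E\cap D'$ and replace $\mu|_E$ by $\mu(E)\nu_x$. These cells have total mass at least $q$. The resulting probability measure $\nu$ satisfies
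\[
\hat u(\nu,t)\geq\hat u(\mu,t)-\varepsilon\quad(t\in T_0),\qquad
\hat u(\nu,s)\geq\hat u(\mu,s)+qr-\varepsilon .
\]
By upper semicontinuity, these inequalities define a closed subset of $\Delta(X)$. As $T_0$ and $\varepsilon$ vary, the subsets have the finite intersection property. Any point of their intersection has the required properties.
\end{proof}

\subsection{Nonemptiness of countable reductions}

\begin{theorem}\label{thm:mixed}
Let each $u_i$ be bounded and Borel measurable in the own strategy, and let each $\hat u_i$ be ladder-free. Then every mixed elimination sequence whose length is a countable ordinal ends in a nonempty paring.
\end{theorem}

\begin{proof}
Define $R^0=G$ and $R_i^{\alpha+1}=R_i^\alpha\setminus D_i(R^\alpha_{-i})$, with intersections at limit ordinals. As in \eqref{eq:compare}, a nonempty $R^\alpha$ is contained in the $\alpha$-th term of each mixed elimination sequence. It is therefore enough to derive a contradiction from the assumption that the least $\lambda$ with $R^\lambda$ empty exists and is countable. We note that
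\begin{equation}\label{eq:removed}
G_i\setminus R_i^\alpha\subseteq D_i(R_{-i}^\alpha)\quad\text{for }\alpha<\lambda .
\end{equation}

For each $i$, choose a countable $E_i\subseteq G_{-i}$ such that $E_i\cap R^\alpha_{-i}$ is dense in $R^\alpha_{-i}$ for every $\alpha<\lambda$. We follow the four steps in the proof of Theorem \ref{thm:main}. A frame is now a family $(K_i,\F_i)_{i\in I}$ of nonempty closed sets $K_i\subseteq G_i$ and filters on $G_{-i}$ which satisfies (F2) and
\begin{itemize}
\item[(F1$'$)] $E_i\cap R^\alpha_{-i}\in\F_i$ for each $\alpha<\lambda$;
\item[(F3$'$)] $\Delta(K_i)$ is $\F_i$-attracting for the function $\hat u_i$.
\end{itemize}

\emph{Step 1.} Let $K_i=\bigcap_{\alpha<\lambda}\cl R_i^\alpha$, and let $\F_i$ be generated by the sets in (F1$'$). The choice of $E_i$ gives (F2). Let $\mu\in\Delta(G_i)$ and let $O\supseteq\Delta(K_i)$ be open. Since $\Delta$ commutes with intersections of closed sets, compactness gives $\alpha<\lambda$ with $O\supseteq\Delta(\cl R_i^\alpha)$. Put $T=R^\alpha_{-i}$. By \eqref{eq:removed}, $O$ contains every measure for which $D_i(T)$ has outer measure zero.

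If $\mu$ is such a measure, there is nothing to prove. Otherwise, Lemmas \ref{lem:usc} and \ref{lem:improve} give $\nu$ which dominates $\mu$ on $E_i\cap T$. Fix $s\in T$, and let $\sigma$ maximize $\hat u_i(\cdot,s)$ on the nonempty compact set
\[
\{\nu'\in\Delta(G_i):\hat u_i(\nu',t)\geq\hat u_i(\nu,t)\text{ for all }t\in T\}.
\]
Lemma \ref{lem:improve}, with $C=\{s\}$, forces $\sigma^*(D_i(T))=0$. Thus $\sigma\in O$ and $\sigma\succ_{\F_i}\mu$, which proves (F3$'$).

\emph{Step 2.} Chains of frames have upper bounds as before, again because $\Delta$ commutes with intersections of closed sets. Fix a frame $(K_i,\F_i)_{i\in I}$ with no proper refinement.

\emph{Step 3.} Define $\theta$ and, for $\beta<\theta$, the objects $C_i^\beta$, $K_i'$ and $\F_i'$ as in the proof of Theorem \ref{thm:main}, with $R$ in place of $W$. We apply Lemma \ref{lem:improve} to $T=R^\beta_{-i}$ and its countable subset $C_i^\beta\cup(E_i\cap T)$. Together with Lemma \ref{lem:filter}, it shows that
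\begin{equation}\label{eq:mixedrefuted}
\mu^*(D_i(R^\beta_{-i}))>0\quad\text{implies that }\mu\text{ is }\F_i[C_i^\beta]\text{-refuted.}
\end{equation}
By \eqref{eq:removed}, a measure in $\Delta(K_i)$ which is not $\F_i'$-refuted gives outer measure zero to $K_i\setminus R_i^\beta$, and so belongs to $\Delta(K_i')$. Lemma \ref{lem:key}, applied to $\hat u_i$, shows that $\Delta(K_i')$ is $\F_i'$-attracting. Conditions (F1$'$) and (F2) follow from Lemma \ref{lem:filter}. Hence $(K_i',\F_i')_{i\in I}$ is a refinement of our frame, and $\F_i[C_i^\beta]=\F_i$ for all $i$ and all $\beta<\theta$.

\emph{Step 4.} Choose $j$ with $K_j\cap R_j^\theta=\emptyset$. The countably many sets $D_j(R^\beta_{-j})$, $\beta<\theta$, cover $K_j$. Each $\mu\in\Delta(K_j)$ gives positive outer measure to one of them, and is $\F_j$-refuted by \eqref{eq:mixedrefuted}. This contradicts Lemma \ref{lem:key}.
\end{proof}

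The condition is again necessary, if lotteries may themselves serve as strategies.

\begin{corollary}
Let $\U$ be a domain of bounded functions, Borel measurable in the first variable, such that $u\in\U$ implies $\hat u\in\U$. No $\U$-game is emptied by a mixed elimination sequence of countable length if and only if every function in $\U$ is ladder-free.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:mixed}. Necessity follows from Theorem \ref{thm:main}\,b), since every elimination sequence is a mixed elimination sequence.
\end{proof}

\section{Concluding remarks}

For compact metric games and dominance by pure strategies, we have answered the question of Dufwenberg and Stegeman within the framework of domains. Transfinite IESDS is order independent on a domain exactly when the payoffs have no static ladder, which is the hereditary form of the transfer weak upper continuity used by Patriche. Its outcome is unique and nonempty exactly when the payoffs have no ladder at all.

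These results characterize classes of payoff functions. A particular game may have a ladder and still have a nonempty maximal reduction, for instance because it has a pure equilibrium. Conditions which link the payoffs of different players, or which treat the opponents' coordinates separately, lie outside our notion of domain. For dominance by mixed strategies, we have proved nonemptiness only at countable stages, and we do not know whether Theorem \ref{thm:mixed} holds at uncountable ones.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Apt, K.R. (2007). The many faces of rationalizability. \emph{The B.E. Journal of Theoretical Economics} 7(1). arXiv:cs/0608011.
\item Bernheim, B.D. (1984). Rationalizable strategic behavior. \emph{Econometrica} 52, 1007--1028.
\item Chen, Y.-C., Long, N.V., Luo, X. (2007). Iterated strict dominance in general games. \emph{Games and Economic Behavior} 61, 299--315.
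\item Crescenzi, M. (2026). Nested removal of strictly dominated strategies in infinite games. \emph{Mathematical Social Sciences}, 102552. arXiv:2501.17685.
\item Dufwenberg, M., Stegeman, M. (2002). Existence and uniqueness of maximal reductions under iterated strict dominance. \emph{Econometrica} 70, 2007--2023.
\item Gilboa, I., Kalai, E., Zemel, E. (1990). On the order of eliminating dominated strategies. \emph{Operations Research Letters} 9, 85--89.
\item Kukushkin, N.S. (2008). Maximizing an interval order on compact subsets of its domain. \emph{Mathematical Social Sciences} 56, 195--206.
\item Lipman, B.L. (1994). A note on the implications of common knowledge of rationality. \emph{Games and Economic Behavior} 6, 114--129.
\item Luo, X., Qian, X., Qu, C. (2020). Iterated elimination procedures. \emph{Economic Theory} 70, 437--465.
\item Milgrom, P., Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica} 58, 1255--1277.
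\item Patriche, M. (2013a). On the maximal reduction of games. arXiv:1303.6991.
\item Patriche, M. (2013b). The reduction of qualitative games. arXiv:1303.6976.
\item Pearce, D.G. (1984). Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica} 52, 1029--1050.
\item Smith, T.E. (1974). On the existence of most-preferred alternatives. \emph{International Economic Review} 15, 184--194.
\item Tian, G., Zhou, J. (1995). Transfer continuities, generalizations of the Weierstrass and maximum theorems: a full characterization. \emph{Journal of Mathematical Economics} 24, 281--303.
\end{list}

\end{document}
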